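# Perfect Recall in Discrete-Event Systems and the Existence of Supremal Sublanguages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observability and coobservability are not preserved under union, so supervisor synthesis often replaces them by stronger properties such as normality or relative observability. We determine the plants for which no replacement is needed. For any number of conjunctively acting supervisors, every sublanguage of the plant's closed behavior has a supremal controllable and coobservable sublanguage if and only if the plant has a property that we call perfect recall. Testing this property is PSPACE-complete, and takes polynomial time if the number of supervisors per event is bounded. If, in addition to perfect recall, each event with several controllers is observable to them, then the supremal nonblocking solution of every regular specification is regular and computable, even for incomparable observations. For $n$ supervisors and a suitable fixed plant, deciding its nonemptiness is $n$-EXPTIME-complete. The additional assumption cannot be dropped: there is a plant for which the supremal solution always exists but its nonemptiness is undecidable.

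## I. Introduction

Under full observation, every specification has a largest controllable sublanguage, and this language is the natural target of synthesis. Under partial observation a controlled behavior must also be observable [1], [2], or coobservable if there are several supervisors [3]. A union of such behaviors need not have the same property, and a largest solution may fail to exist.

One response is to strengthen the property. Cai, Zhang and Wonham [4] introduced relative observability, which tests lookalike strings in a fixed ambient language. It lies between normality and observability and is preserved under union; see [5] for its computation and [6] for a decentralized version. Another response is to settle for one of several maximal solutions, as Yin and Lafortune [7] do for a single supervisor. With two supervisors, even the existence of a nonblocking solution is undecidable [8], [9].

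Both responses leave open a prior question: for which plants is observability itself preserved under union? The familiar sufficient condition is that there be one supervisor and that it observe all controllable events. We give an exact answer for any number of supervisors in the conjunctive architecture. Specifications are arbitrary sublanguages of the closed behavior, so marking is part of the specification.

1. Supremal solutions exist for all specifications if and only if the plant has *perfect recall*: whenever a new permission is needed, one of the supervisors asked for it knows that all the permissions used so far have been used (Theorem 1). For one supervisor we also obtain a converse to the union property of [4] (Proposition 1).
2. Perfect recall is decidable (Theorem 2). By contrast, existence of the supremal solution for a single specification is undecidable with two supervisors (Proposition 2).
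3. If shared controllable events are observable to their controllers, perfect recall makes the supremal solution of every regular specification regular and computable (Theorem 3). The algorithm is $n$-fold exponential for $n$ supervisors, and this is unavoidable (Theorem 4).
4. With one shared unobservable event, the supremal solution can exist for all specifications and yet be nonregular, or have undecidable nonemptiness (Theorem 5).

The term perfect recall is Kuhn's [10]. Here it applies to the supervisors as a team, and it concerns the permissions that were *used*, not merely those that were granted. The results resemble those on partially nested and quadratically invariant information structures in linear control [11]–[13], with closure under union in place of convexity.

The closest decidability results we know concern synchronous games: hierarchical information [14], including hierarchies that change during a play [15], and full-information protocols [16]. We borrow from this work the use of nested subset constructions. Our supervisors have no common clock, and their observations may drift apart without bound. We control the drift by a delay argument of the kind used for functional transducers [17].

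Section II defines perfect recall and proves the characterization. Section III computes the supremal sublanguage, and Section IV shows the limits of that computation. Section V gives two examples and Section VI concludes.

## II. Perfect Recall

The plant is a finite deterministic generator $\mathbf G$ over $\Sigma$, with closed behavior $L=L(\mathbf G)$. Write $\overline K$ for the prefix closure of $K$. Supervisor $i\in I=\{1,\dots,n\}$ controls $\Sigma_{c,i}$ and observes $\Sigma_{o,i}$ through the natural projection $P_i$. These event sets are regarded as part of the plant. Let $I(\sigma)=\{i\mid\sigma\in\Sigma_{c,i}\}$, and call $\sigma$ *shared* if $|I(\sigma)|\ge2$.

A language $K\subseteq L$ is *achievable* if, whenever $s\in\overline K$ and $s\sigma\in L$,

$$\big[(\forall i\in I(\sigma))(\exists s_i)\ P_is_i=P_is\ \&\ s_i\sigma\in\overline K\big]\ \Rightarrow\ s\sigma\in\overline K. \tag{1}$$

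For $I(\sigma)=\emptyset$ this is controllability. For the other events it is coobservability, or observability if $n=1$.

A *specification* is a language $E\subseteq L$. We write $\sup\mathcal A(E)$ for its greatest achievable sublanguage, if there is one. As in [4], the achieved language supplies the marking, so the supervision is nonblocking. This includes the usual problem in which the plant supplies the marking: if $E=\overline E\cap L_m(\mathbf G)$, then $K=\sup\mathcal A(E)$ satisfies $K=\overline K\cap E=\overline K\cap L_m(\mathbf G)$.

A *permission* is a triple $(i,t,\sigma)$ with $i\in I(\sigma)$ and $t\in\Sigma_{o,i}^*$. It stands for supervisor $i$ enabling $\sigma$ after observing $t$. Put

$$d(s\sigma)=\{(i,P_is,\sigma)\mid i\in I(\sigma)\}.$$

Let $D(w)$, the set of permissions *used* by $w$, be the union of $d(s\sigma)$ over all prefixes $s\sigma$ of $w$. Let $D(K)=\bigcup_{w\in K}D(w)$. Supervisors that grant a set $X$ of permissions produce the closed behavior

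$$L[X]=\{w\in L\mid D(w)\subseteq X\},$$

which is regular if $X$ is finite. The existence theorem of [2], [3] takes the following form.

**Lemma 1.** A nonempty $K\subseteq L$ is achievable if and only if $\overline K=L[X]$ for some $X$. In that case $\overline K=L[D(K)]$.

*Proof.* The premise of (1) says that $d(s\sigma)\subseteq D(K)$. If $\overline K=L[X]$, then $D(K)\subseteq X$, and (1) follows. Conversely, (1) gives $L[D(K)]\subseteq\overline K$ by induction on length, and the reverse inclusion always holds. $\square$

**Definition 1.** A string $s\sigma\in L$ is a *decision string* if $D(s\sigma)\ne D(s)$. Supervisor $i\in I(\sigma)$ *recalls* at $s\sigma$ if

$$(\forall s')\quad P_is'=P_is,\ \ s'\sigma\in L\ \Rightarrow\ D(s\sigma)\subseteq D(s'\sigma).$$

The plant has *perfect recall* if at every decision string some supervisor recalls.

Note that $s\sigma\in L$ is a decision string exactly when, for some $i\in I(\sigma)$, the event $\sigma$ does not occur in the longest suffix of $s$ that is unobservable to $i$. Hence the decision strings form a regular language.

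### A. Supremal sublanguages exist exactly under perfect recall

**Theorem 1.** The following are equivalent.

- (a) The plant has perfect recall.
- (b) Every union of achievable languages is achievable.
- (c) $\sup\mathcal A(E)$ exists for every $E\subseteq L$.
- (d) $\sup\mathcal A(E)$ exists for every prefix-closed regular $E\subseteq L$.

*Proof.* (a)⇒(b). Let $K=\bigcup_\alpha K_\alpha\neq\emptyset$ with each $K_\alpha$ achievable. By Lemma 1 it suffices to show that each $w\in L[D(K)]$ lies in some $\overline{K_\alpha}$. This is clear if $D(w)=\emptyset$. Otherwise let $s\sigma$ be the longest decision prefix of $w$, and let $i$ recall at $s\sigma$. Since $(i,P_is,\sigma)\in D(K)$, some $\overline{K_\alpha}$ contains a string $s'\sigma$ with $P_is'=P_is$. Then $D(w)=D(s\sigma)\subseteq D(s'\sigma)\subseteq D(K_\alpha)$, so $w\in\overline{K_\alpha}$.

The implications (b)⇒(c)⇒(d) are immediate.

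(d)⇒(a). Suppose no supervisor recalls at a decision string $s\sigma$. For each $i\in I(\sigma)$ choose $s_i\sigma\in L$ with $P_is_i=P_is$ and $D(s\sigma)\not\subseteq D(s_i\sigma)$. The language

$$E=L[D(s)]\ \cup\bigcup_{i\in I(\sigma)}L[D(s_i\sigma)]$$

is prefix-closed and regular, and it does not contain $s\sigma$. Each term of the union is achievable, so $\sup\mathcal A(E)$ could only be $E$. But $E$ violates (1). $\square$

### B. A converse to the union property of relative observability

By [4, Proposition 3], languages that are observable relative to a common ambient language have an observable union. For one supervisor, and with the test confined to decision strings, the converse holds inside every prefix-closed constraint.

**Proposition 1.** Let $n=1$ and let $C\subseteq L$ be prefix-closed. The achievable sublanguages of $C$ are closed under union if and only if there is a prefix-closed ambient language $A\subseteq L$ that contains them all and such that each of them, $K$, satisfies

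$$s\sigma\in\overline K,\ \ s'\in A,\ \ P_1s=P_1s',\ \ s'\sigma\text{ a decision string}\ \Rightarrow\ s'\sigma\in\overline K. \tag{2}$$

*Proof.* (Only if) Let $A$ be the union of the closures of these languages. Under the premise of (2) we have $L[D(s')]\subseteq C$. Thus $K\cup L[D(s')]$ is achievable, and its closure contains $s'\sigma$ by (1). Being a decision string, $s'\sigma$ is not in $L[D(s')]$. So it is in $\overline K$.

(If) Let $s'\in\overline{K_\alpha}$, and let $s'\sigma\in L$ satisfy the premise of (1) for the union. If $D(s'\sigma)=D(s')$, then $s'\sigma\in\overline{K_\alpha}$. Otherwise some $\overline{K_\beta}$ contains a string $s\sigma$ with $P_1s=P_1s'$, and (2) gives $s'\sigma\in\overline{K_\beta}$. $\square$

### C. Verification

If $P_is=P_is'$, an *$i$-alignment* of $(s,s')$ builds the two strings from $(\epsilon,\epsilon)$ by a sequence of moves. Each move appends either an $i$-unobservable event to one string, or the same $i$-observable event to both. Alignments of one string $s$ with several strings $s_i$ can be merged into a single sequence: between consecutive events of $s$, make the moves that involve only an $s_i$.

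**Theorem 2.** Deciding perfect recall is PSPACE-complete. For each fixed bound $k$ on $|I(\sigma)|$ it takes polynomial time, whatever the number of supervisors.

*Proof.* A violation consists of a decision string $s\sigma$ and strings $s_i\sigma\in L$, $i\in I(\sigma)$, with $P_is_i=P_is$ and $D(s\sigma)\not\subseteq D(s_i\sigma)$. A nondeterministic machine generates these strings along merged alignments. For each $i$ it guesses a prefix $u\tau$ of $s\sigma$ and a supervisor $j\in I(\tau)$. With $\ell=|P_ju|$, the permission $(j,P_ju,\tau)$ is missing from $D(s_i\sigma)$ exactly when one of the following holds:

- $|P_j(s_i\sigma)|<\ell$;
- $P_ju$ and $P_j(s_i\sigma)$ differ at a common position;
- $|P_j(s_i\sigma)|\ge\ell$, and no $\tau$ in $s_i\sigma$ is preceded by exactly $\ell$ events observable to $j$.

In each case the machine marks one position in each of the two strings and counts the $j$-observable events before each mark. It then needs only a finite-state check and a final comparison of the two counts. For input size $p$, the machine has $2k$ one-reversal counters and $p^{O(k)}$ transitions.

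If a machine with $c$ one-reversal counters and $r$ transitions has an accepting computation, it has one of length $(cr)^{O(c)}$ [18]. A violation can therefore be found in nondeterministic space $O(k^2\log p)$. This gives both upper bounds.

For hardness we use intersection of deterministic automata [19], as was done for coobservability in [20]. Let $A_1,\dots,A_n\subseteq\Delta^*$, $n\ge2$, be the accepted languages. Let $L$ be the closure of $(\Delta^*\cup\bigcup_i e_iA_i)\sigma$. Only $\sigma$ is controllable, and every supervisor controls it. Supervisor $i$ observes every event except $e_i$. At $e_iw\sigma$, each $j\ne i$ recalls. At $w\sigma$ with $w\in\Delta^*$, supervisor $i$ recalls if and only if $w\notin A_i$. So perfect recall holds exactly when $\bigcap_iA_i=\emptyset$. $\square$

Quantifying over all specifications is what makes the question decidable.

**Proposition 2.** For $n=2$, it is undecidable whether $\sup\mathcal A(E)$ exists for a given plant and a given prefix-closed regular $E$.

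*Proof.* Let $\Delta=\{a,b,c,d\}$, with supervisor 1 observing $a,b$ and supervisor 2 observing $c,d$. For regular $B\subseteq\Delta^*$, it is undecidable whether the rational relation $R=\{(P_1w,P_2w)\mid w\in B\}$ equals $\{a,b\}^*\times\{c,d\}^*$ [21]. Add unobservable events $e,\sigma,\alpha,\beta$. Both supervisors control $\sigma$, supervisor 1 controls $\alpha$ and $\beta$, and all other events are uncontrollable. Put

$$L=\overline{\Delta^*\sigma(\alpha\beta+\beta)\cup eB\sigma},\qquad E=\overline{\Delta^*\sigma(\alpha+\beta)\cup eB}.$$

If $R$ is universal, then by (1) no achievable sublanguage of $E$ uses $\sigma$, and $L[\emptyset]$ is supremal. Otherwise take $w\in\Delta^*$ with $(P_1w,P_2w)\notin R$. Both $L[D(w\sigma\alpha)]$ and $L[D(w\sigma\beta)]$ lie in $E$. An achievable language containing both has $w\sigma\alpha\beta\notin E$ in its closure, so there is no supremal one. $\square$

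## III. Generator-Based Computation of $\sup\mathcal A(E)$

### A. Setting

In this section the plant has perfect recall, $E\subseteq L$ is regular, and we adopt

*Assumption 1.* Every shared event is observable to each supervisor that controls it.

Events with a single controller may be unobservable to everyone. In particular, the assumption is void when the sets $\Sigma_{c,i}$ are disjoint.

The *record* $\rho(w)$ of $w\in L$ is the sequence of the sets $d(s\sigma)$, where $s\sigma$ runs through the decision prefixes of $w$. We first show that inclusion between the sets $D(w)$ is the prefix order on records.

**Lemma 2.**

- (a) If $i$ recalls at a decision string $s\sigma$, and $s'\sigma\in L$ has $P_is'=P_is$, then $d(s'\sigma)=d(s\sigma)$.
- (b) For $v,w\in L$, we have $D(v)\subseteq D(w)$ if and only if $\rho(v)$ is a prefix of $\rho(w)$.
- (c) Decision strings with the same set $d$ have the same record.

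*Proof.* If $\sigma$ is shared, each permission for its $r$th occurrence has exactly $r-1$ copies of $\sigma$ in its observation. If $\sigma$ has one controller, $d(s\sigma)$ is a singleton. In either case,

$$d(s\sigma)\cap D(s)=\emptyset\quad\text{for every decision string } s\sigma. \tag{3}$$

Statement (a) is trivial unless $\sigma$ is shared. In that case $s$ and $s'$ contain equally many copies of $\sigma$. So $s'\sigma$ can use the permissions in $d(s\sigma)\subseteq D(s'\sigma)$ only at its last event, which proves (a).

Next let $s\sigma$ and $s'\sigma$ be decision strings with $d(s\sigma)=d(s'\sigma)$. Recall at each of them, together with (3), gives

$$D(s\sigma)=D(s'\sigma)\quad\text{and}\quad D(s)=D(s'). \tag{4}$$

We prove the nontrivial direction of (b) by induction on $|\rho(v)|$. We may assume that $v=s\sigma$ is a decision string. Let $i$ recall at $v$, and let $s'\sigma$ be the shortest prefix of $w$ that uses $(i,P_is,\sigma)$. This is a decision string, and $d(s'\sigma)=d(s\sigma)$ by (a). By (4) and induction, $\rho(s)$ is a prefix of $\rho(s')$. The two are equal, since a further entry would add a new permission. Hence $\rho(v)=\rho(s'\sigma)$, a prefix of $\rho(w)$.

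Finally, (c) follows from (4) and (b). $\square$

For a shared event, the supervisor that recalls may depend on the whole string. The next lemma lets a finite automaton choose a supervisor whose observation determines those of the others.

**Lemma 3.** Let $M$ be regular and $J\subseteq I$. Say that $i$ *determines* $s\in M$ if every $s'\in M$ with $P_is'=P_is$ has $P_js'=P_js$ for all $j\in J$. Suppose each $s\in M$ is determined by some $i\in J$. Then one can compute regular languages $M_i$, $i\in J$, with union $M$, such that $i$ determines every string of $M_i$.

*Proof.* Let a deterministic automaton with $q$ states accept $M$, and put $b=q^{|J|+1}$. The *$j$-lag* at a point $(u,u')$ of an alignment is $|P_ju|-|P_ju'|$. Let $M_i$ consist of the strings $s\in M$ such that $i$ determines $s$ and, in every $i$-alignment of $s$ with a string of $M$, all $j$-lags ($j\in J$) have absolute value below $b$.

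The language $M-M_i$ is regular. An automaton guesses the second string and the alignment. For each $j$ it stores the unmatched part of the two projections until there is a mismatch or the lag reaches $b$. It accepts if both strings are in $M$ and one of these events has occurred or an unmatched part remains.

Suppose that $s\in M$ lies in no $M_i$. For each $i$ choose a witness $s_i$ with its alignment, and merge the alignments. The result is a path in the graph of $(|J|+1)$-tuples of states, from the initial tuple to an accepting one. Every such path spells strings $s,s_i\in M$ with $P_is=P_is_i$.

On such a path, call $i$ *refuted* if $P_js\ne P_js_i$ for some $j\in J$. Call $i$ *unbalanced* if some lag between $s$ and $s_i$ takes different values at two visits to the same vertex. A move changes a lag by at most one, and there are at most $b$ vertices. So on our path every $i$ is refuted or unbalanced. Among all paths with this property, take one with the most refuted indices.

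Suppose some $i$ is not refuted. Take a cycle of the path that changes one of its lags, and traverse it $c\ge2$ times. Then $i$ becomes refuted, because the final lag is no longer zero. Unbalanced indices remain unbalanced: either the repeated cycle changes the lag in question, or all the old visits keep their lags.

A refuted index remains refuted for all but at most one $c$. To see this, suppose $xy^cz=x'y'^cz'$ for two values of $c$. Then $|y|=|y'|$. Read words as integers in base $|\Sigma|+1$ with nonzero digits. Both sides then have the form $A+B\mu^c$ with the same $\mu=(|\Sigma|+1)^{|y|}$. Hence they agree for every $c$, including $c=1$.

A suitable $c$ thus contradicts maximality. Therefore all indices are refuted, and the path spells a string that no $i$ determines, contrary to hypothesis. $\square$

For each shared $\sigma$, apply Lemma 3 to $M=\{s\mid s\sigma\in L\}$ and $J=I(\sigma)$. Every such $s\sigma$ is a decision string, so the hypothesis holds by Lemma 2(a). The *owner* of $s\sigma$ is the least $i$ with $P_is\in P_iM_i$. If $\sigma$ has one controller, that controller is the owner.

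The *key* of a decision string $s\sigma$ with owner $i$ is $(i,P_is,\sigma)$. By construction the key and the set $d(s\sigma)$ determine each other, so from now on records are sequences of keys. By (3), no key occurs twice in a record. Let $Y$ be the set of keys, and $L_y$ the set of decision strings with key $y$. By Lemma 2(c), all strings of $L_y$ have the same record, written $\rho(y)$.

Taking a product of automata, we obtain a deterministic generator $\mathbf H$ for $L$ whose state $h(s)$ determines:

- whether $s\in E$;
- for each $\sigma$, whether $s\sigma$ is a decision string, and if so its owner.

Let $N$ be the number of states of $\mathbf H$. For a fixed plant, $N$ is linear in the state size of $E$. For fixed $\Sigma$ and no shared events, it is linear in the product of the state sizes of $\mathbf G$ and $E$.

### B. Exchanging prefixes

We compare observations in the free group on $\Sigma$.

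**Lemma 4.** Let $av,bw\in L_y$, where $y$ has owner $j$, the strings $v,w$ are nonempty, and $P_ja=P_jb$.

(a) Let $a',b'\in L$ satisfy $h(a')=h(a)$, $h(b')=h(b)$ and $P_ja'=P_jb'$. If $\rho(y)$ contains a key with owner $p$ that occurs in neither $\rho(a)$ nor $\rho(b)$, then
$$(P_pa)^{-1}P_pb=(P_pa')^{-1}P_pb'.$$

(b) If $\rho(y)$ contains $x=(i,t,\sigma)$ and $|P_ia|\le|t|-N^2$, then $|P_ib|<|P_ia|+N^2$.

*Proof.* (a) Let the given key be the $c$th from the end of $\rho(y)$. Let $v_0,w_0$ be the parts of $v,w$ that precede the corresponding events. Then $P_p(av_0)=P_p(bw_0)$.

The strings $a'v$ and $b'w$ follow the same transitions of $\mathbf H$ along $v$ and $w$ as $av$ and $bw$ do. They are therefore decision strings with a common key, and so they have a common record. Its $c$th key from the end gives $P_p(a'v_0)=P_p(b'w_0)$. Both sides of the claimed identity thus equal $P_pv_0\,(P_pw_0)^{-1}$.

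(b) Let $(a_0,b_0)$ be a point of a $j$-alignment of $(a,b)$ with $x\notin\rho(b_0)$. Also $x\notin\rho(a_0)$, since $|P_ia_0|<|t|$. A shortest $j$-alignment reaching the state pair $(h(a_0),h(b_0))$ has fewer than $N^2$ moves. Apply (a) to $(a_0,b_0)$ and the two strings of this shortest alignment, and take lengths:

$$|P_ib_0|-|P_ia_0|<N^2. \tag{5}$$

If $x\in\rho(b)$, choose $b_0$ to end just before the event with key $x$. Then $P_ib_0=t$, and (5) contradicts the bound on $|P_ia|$. Hence $x\notin\rho(b)$, and (5) applies to $(a,b)$ itself. $\square$

### C. Finite convergence

For $Z\subseteq Y$, call $s\in L$ *$Z$-completable* if there is $su\in E$ such that every key of $\rho(su)$ after $\rho(s)$ lies in $Z$. Define

$$\Omega(Z)=\{y\in Y\mid\text{every string whose record ends with $y$ is $Z$-completable}\}.$$

This operator is monotone, so the sets $Z_0=Y$, $Z_{k+1}=\Omega(Z_k)$ decrease. We show that one finite family of automata recognizes them all.

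For $B\subseteq I$ define automata $\mathbf A_B$ by induction on $|B|$, starting with $\mathbf A_\emptyset=\mathbf H$. For $j\notin B$, let $\mathbf O_{j,B}$ be the subset construction of $\mathbf A_B$ under $P_j$. Let $\mathbf A_B$ be the synchronous product of $\mathbf H$ and the automata $\mathbf O_{j,B-\{j\}}$, $j\in B$. Write $\theta_B(s)$ for the state of $\mathbf A_B$ after $s$, and $\kappa_{j,B}(t)$ for the state of $\mathbf O_{j,B}$ after $t$. Thus

$$\theta_B(s)=\big(h(s),\,(\kappa_{j,B-\{j\}}(P_js))_{j\in B}\big),\qquad \kappa_{j,B}(t)=\{\theta_B(s)\mid s\in L,\ P_js=t\}. \tag{6}$$

Finally, let $\mathbf S_i$ be the automaton over $\Sigma_{o,i}$ that stores the last $nN^2$ events read (all of them, if there are fewer), and runs $\mathbf O_{i,I-\{i\}}$ on the earlier events.

**Proposition 3.** If $t$ and $t'$ lead to the same state of $\mathbf S_i$, then for all $\sigma$ and $k$, $(i,t,\sigma)\in Z_k$ if and only if $(i,t',\sigma)\in Z_k$.

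*Proof.* Unless $t=t'$, we have $t=\alpha\beta$ and $t'=\alpha'\beta$, with $|\beta|=nN^2$ and $\kappa_{i,I-\{i\}}(\alpha)=\kappa_{i,I-\{i\}}(\alpha')$. Put $x=(i,t,\sigma)$ and $x'=(i,t',\sigma)$.

Suppose $x\in Y$. Take $bw\in L_x$ with $P_ib=\alpha$. By (6) there is $b'\in L$ with

$$P_ib'=\alpha',\qquad\theta_{I-\{i\}}(b')=\theta_{I-\{i\}}(b), \tag{7}$$

and then $b'w\in L_{x'}$. By symmetry $x\in Y$ if and only if $x'\in Y$, so assume both are keys.

The plan is to carry the substitution of $\alpha'$ for $\alpha$ through all later decisions. When a further supervisor acts, we fix a substitution for its observation as well. Each new substitution moves the cutting point forward by at most $N^2$ events observable to $i$, and the suffix $\beta$ absorbs these moves.

A *frame* of depth $m$ is a list $(j_l,\alpha_l,\alpha_l',y_l)$, $0\le l\le m$, that begins with $(i,\alpha,\alpha',x)$ and has distinct supervisors $j_l$. Thus $m<n$. Put $B_l=I-\{j_0,\dots,j_l\}$ and $g_l=\alpha_l'\alpha_l^{-1}$. Say that a pair $(b,b')$ satisfies $(\mathrm C_l)$ if

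$$|P_ib|\le|\alpha|+lN^2\quad\text{and}\quad P_{j_p}b'=g_p\,P_{j_p}b\ \text{ for all }p\le l.$$

For each $l$, a frame must meet three conditions.

- (F1) The key $y_l$ has owner $j_l$, and its observation has prefix $\alpha_l$. If $l>0$, then $y_{l-1}\in\rho(y_l)$.
- (F2) $\kappa_{j_l,B_l}(\alpha_l)=\kappa_{j_l,B_l}(\alpha_l')$.
- (F3) Let $bw\in L_{y_l}$ with $w\ne\epsilon$ and $P_{j_l}b=\alpha_l$. Let $b'\in L$ with $P_{j_l}b'=\alpha_l'$ and $h(b')=h(b)$. Then $(b,b')$ satisfies $(\mathrm C_l)$.

The list of depth 0 is a frame. Condition $(\mathrm C_l)$ implies $|P_ib|<|t|$, so $\rho(b)$ contains neither $x$ nor any other $y_p$.

Call a pair $(av,a'v)$ of strings of $L$ *matched* if, for some frame of depth $m$,

$$y_m\in\rho(av),\qquad\theta_{B_m}(a)=\theta_{B_m}(a'),\qquad (a,a')\text{ satisfies }(\mathrm C_m).$$

Then $v\ne\epsilon$, and the two strings end with the same transition of $\mathbf H$. Appending a common continuation keeps them matched. By (7), there is a matched pair in $L_x\times L_{x'}$.

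*Claim.* If $L_y\times L_{y'}$ contains a matched pair, then every $r\in L_y$ forms a matched pair $(r,r')$ with some $r'\in L_{y'}$.

Let $(av,a'v)$ be the given pair, and let $j$ be the owner of $y$ and $y'$. Suppose first that $j$ is not in the frame. We show that appending $(j,P_ja,P_ja',y)$ gives a frame. Condition (F1) is clear, and (F2) follows from (6) because $j\in B_m$.

For (F3), take $b,w,b'$ as in that condition. Since $|P_ia|\le|\alpha|+mN^2\le|t|-N^2$, Lemma 4(b) gives $|P_ib|\le|\alpha|+(m+1)N^2$. As $m+1<n$, none of $y_0,\dots,y_m$ occurs in $\rho(a)$ or $\rho(b)$. For $p\le m$, Lemma 4(a) now yields

$$P_{j_p}b'=P_{j_p}a'\,(P_{j_p}a)^{-1}P_{j_p}b=g_p\,P_{j_p}b.$$

For $p=m+1$ the required identity is the definition of $g_{m+1}$. This proves (F3).

In all cases, therefore, we have a frame with $j=j_l$ for some $l$, with $y_l\in\rho(y)$ and $P_ja'=g_lP_ja$. Consequently $y=(j,\alpha_l\gamma,\tau)$ and $y'=(j,\alpha_l'\gamma,\tau)$ for some $\gamma,\tau$. Discard the entries of the frame after $l$.

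Let $r\in L_y$. Since $y_l\in\rho(r)$, the string $r$ has a prefix $bw\in L_{y_l}$ with $P_jb=\alpha_l$ and $w\neq\epsilon$. Write $r=bz$. By (F2) and (6), there is $b'\in L$ with $P_jb'=\alpha_l'$ and $\theta_{B_l}(b')=\theta_{B_l}(b)$. By (F3) the pair $(bz,b'z)$ is matched, and $b'z$ has key $y'$. The claim is proved.

We now show by induction on $k$ that, whenever $L_y\times L_{y'}$ contains a matched pair, $y'\in Z_k$ implies $y\in Z_k$. The case $k=0$ is trivial. Let $y'\in Z_{k+1}$. A string whose record ends with $y$ has the form $re$, where $r\in L_y$ and $e$ adds no key. Take $r'$ from the claim. The record of $r'e$ ends with $y'$, so there is $r'eu\in E$ whose further keys lie in $Z_k$. Then $reu\in E$. Each decision prefix of $reu$ longer than $re$ is matched with the corresponding prefix of $r'eu$, so its key is in $Z_k$ by induction. Thus $y\in Z_{k+1}$.

In particular $x'\in Z_k$ implies $x\in Z_k$, and the converse holds by symmetry. $\square$

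### D. Algorithm

By Proposition 3, each $Z_k$ is described by a set of triples $(i,\text{state of }\mathbf S_i,\sigma)$.

*Algorithm 1:* Input the plant and an automaton for $E$.

1. Construct $\mathbf H$ and $\mathbf S_1,\dots,\mathbf S_n$. Set $Z_0=Y$.
2. Compute $Z_{k+1}=\Omega(Z_k)$, testing one shortest observation for each triple. Repeat until $Z_{k+1}=Z_k$, and call this set $W$.
3. If some string with empty record is not $W$-completable, output $\emptyset$. Otherwise output $E\cap L_W$, where $L_W$ is the set of strings of $L$ all of whose keys lie in $W$.

The tests are graph searches in the product of $\mathbf H,\mathbf S_1,\dots,\mathbf S_n$. A backward search finds the states from which $E$ can be reached using only keys in $Z_k$. A forward search along the observation of $y$ decides whether $y\in Y$, and finds the states reached by strings whose record ends with $y$.

**Theorem 3.** Let the plant have perfect recall, let Assumption 1 hold, and let $E\subseteq L$ be regular. Then Algorithm 1 terminates with output $\sup\mathcal A(E)$. This language is regular and is achieved by finite-state supervisors. For fixed $n$ and $\Sigma$, the running time after $\mathbf H$ has been built is at most $n$-fold exponential in a polynomial of $N$.

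*Proof.* There are finitely many triples, so the decreasing sequence $Z_k$ stabilizes. By monotonicity, $W$ contains every $Z$ with $Z\subseteq\Omega(Z)$.

Let $K\subseteq E$ be nonempty and achievable, and let $Z$ be the set of keys occurring in $\overline K$. If the record of $s$ is empty or ends in $Z$, then $D(s)\subseteq D(K)$ by Lemma 2. So $s\in\overline K$, and $s$ is $Z$-completable. Hence $Z\subseteq\Omega(Z)$, and $Z\subseteq W$. It follows that the algorithm outputs $E\cap L_W$, and that this language contains $K$.

Conversely, suppose all strings with empty record are $W$-completable. Since $W=\Omega(W)$, every string of $L_W$ is $W$-completable, so $\overline{E\cap L_W}=L_W$. By Lemma 2(b), $L_W=\bigcup_{w\in L_W}L[D(w)]$, which is achievable by Theorem 1.

The output $K$ is therefore supremal, and it is regular by Proposition 3. The supervisors that grant $D(K)$ are finite-state. Finally, each $\mathbf S_i$ involves $n$ nested subset constructions and a buffer of length $nN^2$, and Steps 2 and 3 are polynomial in the size of the product. $\square$

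Under the same hypotheses one can decide whether an achievable language lies between a regular lower bound and $E$: it suffices to compare the lower bound with the output.

## IV. Limits of the Computation

### A. Each supervisor can cost one exponential

The next proof uses Stockmeyer's nested counters [22]. Related lower bounds for games appear in [14], [16].

**Theorem 4.** For every $n\ge1$ there is a plant with $n$ supervisors, perfect recall and no shared events for which the following problem is $n$-EXPTIME-complete: given a deterministic automaton for $E$, is $\sup\mathcal A(E)\ne\emptyset$?

*Proof.* Membership follows from Theorem 3. For hardness put $T_0=m$ and $T_{k+1}=2^{T_k}$. By [23], some alternating Turing machine decides an $n$-EXPTIME-hard language in space $T_{n-1}$, with $m$ polynomial in the input length. We may assume that its choices are binary and that all its computations halt.

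*Encoding.* A *0-address* is a number below $m$, written in unary within brackets. A *$(k+1)$-address* is a bracketed list of entries, with brackets specific to its level. Each entry is a $k$-address followed by a *current* bit and a *predicted* bit. We impose this format:

- The predicted bits spell the successor of the binary number spelled by the current bits, ignoring overflow.
- For $k=0$, the addresses of the entries are $0,\dots,m-1$ in order.
- For $k\ge1$, the first of these addresses has only zeros as current bits. The last one, and no other, has only ones.

All 0-addresses are *valid*. A $(k+1)$-address is valid if its entries have valid addresses with values $0,\dots,T_k-1$ in order. Its *value* is the number spelled by its current bits.

A configuration is written like an $n$-address, except that each entry carries a current cell symbol and a predicted symbol for each of the two choices. A *run* is a sequence of configurations separated by choices. The first configuration spells the input followed by blanks, and only the last is halting. All predictions must follow the local rules of the machine. A run is valid if each configuration lists valid addresses $0,\dots,T_{n-1}-1$ in order, and the predictions for each choice made agree with the next configuration.

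Take entries $e,e'$ that belong to two consecutive addresses of one list, or to two consecutive configurations. If the prediction of $e$ differs from the current content of $e'$, the addresses of $e$ and $e'$ form a *challenge*. Call a pair of addresses *equal* or *unequal* if both are valid and their values are equal or different, respectively.

In a valid address or run, every challenge is unequal. An invalid one has an equal challenge. To find it, take an innermost list whose addresses do not count correctly. These addresses are valid, and by the format one of them is not followed by its successor. If there is no such list, some prediction between two configurations fails.

An *answer* to a pair $(x,y)$ of $k$-addresses, $k\ge1$, consists of a $(k-1)$-address $z$ and a bit $b$. A *follow-up* is a pair of one of these kinds:

- a challenge inside $z$;
- $z$ and the address of an entry of $x$ with current bit different from $b$;
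- $z$ and the address of an entry of $y$ with current bit $b$.

Follow-ups have level below $k$. An unequal pair has an answer all of whose follow-ups are unequal: name a position where the values differ, and give the bit of $x$ there. For an equal pair, every answer has an equal follow-up. It is of the first kind if $z$ is invalid, and of one of the other kinds if $z$ is valid.

*The plant.* There are $n$ consecutive phases. In phase $i$, supervisor $i$ writes an arbitrary word in its own copy of a fixed alphabet of controllable events, and then a controllable end symbol. In phase 1, a special letter is followed by one of two uncontrollable events, and runs must record universal choices in this way. Every supervisor observes all these events.

In addition, an uncontrollable mark $c_i$ may occur at any time before phase $i$ ends. Only supervisors $i+1,\dots,n$ observe $c_i$. An acting supervisor sees all controllable events and everything its predecessors saw, so the plant has perfect recall.

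*The specification.* A string is in $E$ if it completes all phases, spells an accepting run in phase 1 when marks are ignored, and passes the following test, starting with $i=1$.

1. Check that $c_i$ occurs exactly twice, at the opening brackets of two addresses. Check that these form a challenge in the run if $i=1$, or a follow-up to the previous pair and its answer if $i>1$. If either check fails, accept.
2. If the two addresses have level 0, accept exactly when they differ.
3. Otherwise reject unless phase $i+1$ spells an answer to this pair, and continue with $i+1$.

Levels start at $n-1$ or below and decrease, so the test ends by $i=n$. Since the nesting depth is fixed, all the conditions are regular. Only three of them depend on the input: the first configuration, the range and order of the 0-addresses, and the comparisons in Step 2. Hence $E$ has a deterministic automaton that is computable in polynomial time.

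*Correctness.* Suppose the machine accepts. Let supervisor 1 write valid configurations according to an accepting strategy. Let each later supervisor answer as described above, or end its phase at once if no answer is due. Every string of this closed loop can be completed, and every completed string is in $E$. So $\sup\mathcal A(E)\neq\emptyset$.

Conversely, let $K\subseteq E$ be nonempty and achievable. In a string that stops at the end of phase $i$, inserting or deleting marks $c_i,\dots,c_n$ changes no permission. By Lemma 1 it preserves membership in $\overline K$.

Suppose a string of $\overline K$ ends phase 1 with an invalid run. Delete its marks and place $c_1$ on an equal challenge. The result extends to a string of $K$, whose second phase must be an answer unless the level is 0. Cut this string after phase 2, delete $c_2,\dots,c_n$, and place $c_2$ on an equal follow-up. Continuing, we reach an equal pair of level 0. This gives a string of $\overline K$ with no extension in $E$, a contradiction.

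So all runs in $\overline K$ are valid and accepting. Moreover, $\overline K$ contains both outcomes of every universal choice it reaches, and each of its strings extends to $K$. Since all computations halt, the machine accepts. $\square$

### B. Existence without computability

**Theorem 5.** There are plants with perfect recall, whose only controllable event is shared and unobservable, with the following properties.

- (a) For one such plant, it is undecidable whether $\sup\mathcal A(E)\ne\emptyset$ for a given regular $E$.
- (b) For one such plant with two supervisors, $\sup\mathcal A(E)$ is not regular for some regular $E$.

*Proof.* Take a two-counter machine with states $1,\dots,n$, where state 1 is not halting. Encode the counters as the exponents of 2 and 3 in a positive integer $m$. An instruction from state $i$ to state $j$ has a guard on $m \bmod 6$ and a factor $r_{ij}\in\{1,2,3,\frac12,\frac13\}$. The guard ensures that $r_{ij}m$ is an integer. By adding states, assume that $i\ne j$ and that each ordered pair carries at most one instruction.

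Let the instruction take $(i,m)$ to $(j,29r_{ij}m)$. The factor 29 affects neither counter. Put $\lambda_{jj}=1$. For $i\ne j$, put $\lambda_{ji}=1/(29r_{ij})$ if there is an instruction from $i$ to $j$, and $\lambda_{ji}=1/29$ otherwise. The off-diagonal values lie in $[\frac1{87},\frac3{29}]$, and $(\frac3{29})^2<\frac1{87}$. Hence

$$\lambda_{hj}\lambda_{ji}\le\lambda_{hi}\quad\text{for all }h,j,i. \tag{8}$$

There is one supervisor for each state. All of them control $\sigma$ and none observes it. The events $a_j,b_j,e_{ji}$ are uncontrollable and are observed by supervisor $j$ alone.

Let $u_{j,0}=\sigma$. Obtain $u_{j,k}$ from $u_{j,k-1}$ by appending, in order of index, each $a_i$ with $\lfloor k\lambda_{ji}\rfloor>\lfloor(k-1)\lambda_{ji}\rfloor$, and then $\sigma$. For $k\ge1$ put

$$v_{j,k}=u_{j,k}\,b_j\,\sigma,\qquad w_{j,k,i}=v_{j,k}\,e_{ji}\,b_i\,\sigma.$$

The string $w_{j,k,i}$ is defined only when $k\lambda_{ji}$ is an integer and an instruction takes $(i,k\lambda_{ji})$ to $(j,k)$. Let $L$ be the closure of all these strings. The definitions are periodic in $k$, so $L$ is regular. Writing $x_{j,k}=(j,a_j^kb_j,\sigma)$, we have

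$$\begin{aligned}
D(u_{j,k})&=\{(i,a_i^l,\sigma)\mid i\in I,\ 0\le l\le k\lambda_{ji}\},\\
D(v_{j,k})&=D(u_{j,k})\cup\{x_{j,k}\},\\
D(w_{j,k,i})&=D(v_{j,k})\cup\{x_{i,k\lambda_{ji}},\ (j,a_j^kb_je_{ji},\sigma)\}.
\end{aligned}$$

Supervisor $j$ recalls at each of these strings. At $w_{j,k,i}$, its observation identifies the string. For the other two, note that any string of $L$ that ends in $\sigma$ and has $k$ copies of $a_j$ begins with some $u_{h,k'}$ such that $k'\lambda_{hj}\ge k$. By (8), $k'\lambda_{hi}\ge k\lambda_{ji}$ for all $i$, so $D(u_{j,k})\subseteq D(u_{h,k'})$. The remaining permission $x_{j,k}$ of $v_{j,k}$ is the one that $j$ is being asked for. Thus the plant has perfect recall.

Given $m_0$, let $E$ contain the strings of $L$ that end in $\sigma$ and do not have $v_{1,m_0}$ as a prefix. Let it also contain the strings $u_{j,k}b_j$, $k\ge1$, for non-halting $j$. Let $R$ be the set of configurations reachable from $(1,m_0)$, and let $K\subseteq E$ be nonempty and achievable.

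First, $v_{j,k}\notin\overline K$ for every $(j,k)\in R$. This holds for $(1,m_0)$ by the definition of $E$. Suppose an instruction takes $(i,m)$ to $(j,k)$, and $v_{j,k}\in\overline K$. By controllability $v_{j,k}e_{ji}b_i\in\overline K$. This string is not in $E$ and can be continued only by $\sigma$, so $w_{j,k,i}\in\overline K$. Supervisor $i$ recalls at $v_{i,m}$, so $D(v_{i,m})\subseteq D(w_{j,k,i})$ and $v_{i,m}\in\overline K$. The assertion follows by induction along the computation.

Second, every $u_{j,k}$ lies in $\overline K$. Indeed, each of its events is either uncontrollable or the only continuation of a string outside $E$. For the same reason, $v_{j,k}\in\overline K$ for all $k\ge1$ when $j$ is halting. Therefore $\sup\mathcal A(E)=\emptyset$ if $R$ contains a halting configuration.

If it does not, let $X$ contain all permissions except the $x_{j,k}$ with $(j,k)\in R$. A configuration outside $R$ has no predecessor in $R$. So $L[X]$ is obtained from $L$ by deleting exactly the strings $v_{j,k}$, $(j,k)\in R$, and their extensions. Every remaining string extends to $E$ within $L[X]$. By the first observation, $\sup\mathcal A(E)=E\cap L[X]\ne\emptyset$.

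For (a), take a fixed two-counter machine whose halting problem on given initial counters is undecidable [24]. For (b), take two non-halting states with unguarded instructions of factor 1 in both directions, and let $m_0=1$. Then $v_{1,k}\in\sup\mathcal A(E)$ if and only if $k$ is not a power of $29^2$. Intersecting with the regular language $\{v_{1,k}\mid k\ge1\}$ and applying $P_1$ shows that $\sup\mathcal A(E)$ is not regular. $\square$

## V. Examples

### A. The Guideway

In the Guideway of [4, Section V-A], events 11, 13 and 21 are controllable, event 13 is unobservable, and event 10 is uncontrollable. The strings $11.13$ and $11$ look alike. The decision string $11.13.21$ uses a permission for 13, while $11.21$ does not. So perfect recall fails, and the proof of Theorem 1 produces the specification $\overline{\{11.13.10,\ 11.21\}}$, which has no supremal solution. For this plant, a theory that guarantees a unique optimum must restrict the admissible solutions, as [4] does.

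### B. A transfer line with incomparable observations

Parts of types $a$ and $b$ pass through two stations, with sensor events $a_i,b_i$ and a feed event $\sigma_i$ at station $i$. Disturbances $d_3,d_4$ may occur between parts. Either of two shutdown events $\sigma_3,\sigma_4$ ends the operation. The plant language is the closure of

$$(a_1\sigma_1a_2\sigma_2+b_1\sigma_1b_2\sigma_2+d_3+d_4)^*(\sigma_3+\sigma_4).$$

Supervisor $i$ controls $\sigma_i$. The four supervisors observe $\{a_1,b_1\}$, $\{a_2,b_2\}$, $\{a_1,b_1,d_3\}$ and $\{a_2,b_2,d_4\}$, respectively.

No controllable event is observed by anyone, and each of supervisors 3 and 4 can hold arbitrarily much information that the other lacks. Still, an acting supervisor knows the sequence of part types, and this sequence determines all the permissions used so far. The plant therefore has perfect recall, and it has no shared events. By Theorem 3, every regular specification has a computable supremal solution.

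## VI. Conclusions

In the conjunctive architecture, perfect recall is the exact condition under which every specification has a supremal controllable and coobservable sublanguage, and it can be tested on the plant alone. When shared controllable events are observed by their controllers, the same condition makes nonblocking decentralized synthesis effective for regular specifications. One shared unobservable event is enough to separate existence from computability.

We have not determined whether the supremal solution is regular for all prefix-closed regular specifications when Assumption 1 fails. The corresponding characterization for disjunctive and mixed decision rules also remains open.
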